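# Exact uniform rates for robust functional regression over the Cameron–Martin ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order of the stochastic error of kernel-based robust equivariant M-estimators, uniformly over the Cameron–Martin unit ball, for every infinite-dimensional centred Gaussian covariate in a Hilbert space. The kernel is Lipschitz and positive on $[0,1]$, and the score is smooth, odd, bounded and increasing. The conditional laws are continuous and symmetric, and vary continuously with the covariate. For bandwidths $h\to0$, uniform consistency holds if and only if $n\phi(h)/\log n\to\infty$, where $\phi$ is the small ball probability. No entropy condition is needed. The stochastic error is then at most of order $\{\log n/(n\phi(h))\}^{1/3}$, and the exponent $1/3$ cannot be improved in general.

*MSC:* 62G35, 62G20, 60G15

*Keywords:* Functional data; Gaussian measures; Kernel weights; Robust estimation; Uniform convergence

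## 1. Introduction

When a scalar response is explained by a curve, the regression function is often estimated by smoothing the responses of nearby curves; see Ferraty and Vieu (2006). Local M-estimators protect this procedure against wild responses. Azzedine et al. (2008) studied them for a known scale. Boente and Vahnovan (2015), following the Euclidean proposal of Boente and Fraiman (1989), added a local scale estimator to obtain equivariance.

Optimal rates at a fixed curve are studied in Mas (2012) and Chowdhury and Chaudhuri (2020). Uniform rates are well understood in $\mathbb R^k$, where the usual bandwidth condition is $nh^k/\log n\to\infty$ and the stochastic error has order $\{\log(1/h)/(nh^k)\}^{1/2}$ (Einmahl and Mason, 2000, 2005). For functional covariates, Ferraty et al. (2010) obtained the upper bound $\{\psi_S(\log n/n)/(n\phi(h))\}^{1/2}$ over a set $S$, where $\psi_S$ is the Kolmogorov entropy of $S$ and $\phi$ is the small ball probability. The later uniform results known to us also rest on entropy bounds; see Kudraszow and Vieu (2013), Hong and Linton (2016), Bouka (2026) and Matsuoka and Torrent (2026).

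Our question comes from Section 4.3 of Boente and Vahnovan (2015), where the covariate is Gaussian and $S$ is its Cameron–Martin unit ball. For fractional Brownian motion of order $\alpha$ and $\phi(h)=n^{-A}$, they verify their assumptions when $\alpha>1$ and $A<(\alpha-1)/(\alpha+1)$. For Brownian motion, their entropy condition fails for every bandwidth tending to zero. Do these restrictions reflect the behaviour of the estimator? What does uniformity over this ball really cost?

We answer both questions for every infinite-dimensional centred Gaussian law on a Hilbert space, under assumptions A1–A5 below. The finite-dimensional condition $n\phi(h)/\log n\to\infty$ is necessary and sufficient for uniform consistency. The finite-dimensional rate, however, can fail. We give matching upper and lower bounds for the stochastic error in terms of the covariance eigenvalues. They yield a square root for polynomially decaying eigenvalues and, along subsequences, a cube root for certain others. Under a supremum norm, even $n\phi(h)=n^{1-o(1)}$ may be insufficient for consistency.

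The proofs borrow several ideas. Exponential tilting is classical for small balls (Lifshits, 1997), and Fourier bounds for densities of Gaussian quadratic forms appear in Götze et al. (2019). Our chaining follows the idea of the ellipsoid theorem of Talagrand (2014, Chapter 4), and the exponent $3/4$ in (5) arises as in his treatment of the Leighton–Shor matching theorem. The closest empirical process result we know is that of Bartl and Mendelson (2025), who obtain nearly optimal bounds for Gaussian samples indexed by half-spaces.

Sections 2 and 3 introduce the notation and the estimators. Section 4 states the results and discusses examples. All proofs are in Appendix A.

## 2. Basic definitions and notation

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)\in\mathbb R\times\mathcal H$, where $(\mathcal H,\|\cdot\|)$ is a separable Hilbert space. The covariate is
$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j,\qquad \lambda_1\ge\lambda_2\ge\cdots,\qquad \sum_j\lambda_j<\infty,\tag{1}$$
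with $(e_j)$ orthonormal and $(\xi_j)$ independent standard normal variables. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$. The Cameron–Martin unit ball is the compact convex set
$$S=\{x_v:|v|\le1\},\qquad x_v=\sum_j\sqrt{\lambda_j}\,v_je_j.$$
With $\phi(h)=\mathbb P(\|X\|\le h)$, we have (Li and Shao, 2001, Theorem 3.1)
$$e^{-1/2}\phi(h)\le\mathbb P(\|X-x\|\le h)\le\phi(h),\qquad x\in S.\tag{2}$$

Let $F(y|x)$ be the conditional distribution function of $Y$ given $X=x$. For a kernel $K$ and a bandwidth $h=h_n$, put $K_i(x)=K(\|X_i-x\|/h)$ and
$$w_i(x)=\frac{K_i(x)}{\sum_lK_l(x)},\qquad \widehat F(y|x)=\sum_iw_i(x)\mathbb I\{Y_i\le y\}.\tag{3}$$
The *window* of $x$ is the set $\{i:\|X_i-x\|\le h\}$.

The letters $c,C$ denote positive constants, and $\asymp$ denotes inequalities in both directions up to constants. Convergence to zero is almost complete (a.co.) if $\sum_n\mathbb P(|Z_n|>\epsilon)<\infty$ for all $\epsilon>0$. We write $Z_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|Z_n|>Cu_n)<\infty$ for some $C$.

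## 3. The robust equivariant estimators

Let $\widehat s(x)$ be a fixed positive multiple of the median absolute deviation (MAD) of $\widehat F(\cdot|x)$. Given a score $\psi$, the estimator $\widehat g(x)$ of Boente and Vahnovan (2015) is the root $a$ of $\widehat\Lambda(x,a,\widehat s(x))=0$, where
$$\widehat\Lambda(x,a,\sigma)=\int\psi\Big(\frac{y-a}{\sigma}\Big)\,d\widehat F(y|x).\tag{4}$$
If $\widehat s(x)=0$, we use the median of $\widehat F(\cdot|x)$. Define $\Lambda$ as in (4), with $F$ in place of $\widehat F$. The target $g(x)$ is the centre of symmetry of $F(\cdot|x)$, so that $\Lambda(x,g(x),\sigma)=0$ for all $\sigma>0$ when $\psi$ is odd.

We study the errors
$$\mathcal E_n^F=\sup_{x\in S}\sup_{y\in\mathbb R}|\widehat F(y|x)-F(y|x)|,\qquad \mathcal E_n^g=\sup_{x\in S}|\widehat g(x)-g(x)|.$$
Both are set to $+\infty$ if some $x\in S$ has an empty window. The bias will be measured by
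$$\omega(h)=\sup\{|F(y|z)-F(y|x)|:\ x\in S,\ \|z-x\|\le h,\ y\in\mathbb R\}.$$

## 4. Main results

Our assumptions are the following.

**A1.** $X$ is given by (1), with $\lambda_j>0$ for all $j$.

**A2.** $K$ is Lipschitz and strictly positive on $[0,1]$, and vanishes elsewhere.

**A3.** $\psi$ is odd and bounded, and $\psi'$ is continuous, bounded and strictly positive.

**A4.** For $x\in S$, $F(\cdot|x)$ is continuous and symmetric about $g(x)$. Moreover, $\omega(h)\to0$ as $h\to0$.

**A5.** $h_n\to0$.

No rate of decay is imposed on the eigenvalues. Assumption A4 holds with $g=r$ in the model $Y=r(X)+\sigma(X)u$, provided that $r$ and $\sigma>0$ are continuous and $u$ is independent of $X$ with a continuous symmetric distribution.

### 4.1. Uniform strong convergence

**Theorem 4.1.** *Assume A1–A5, and let $\mathcal E_n$ be either $\mathcal E_n^F$ or $\mathcal E_n^g$. The following are equivalent:*

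(a) $n\phi(h_n)/\log n\to\infty$;

(b) $\mathcal E_n\to0$ *almost completely;*

(c) $\mathcal E_n\to0$ *in probability.*

### 4.2. Exact uniform convergence rates

For $h^2<\sum_j\lambda_j$, let $t>0$ solve $\sum_j\lambda_j/(1+t\lambda_j)=h^2$. Put
$$m=n\phi(h),\qquad L=\log\frac1{\phi(h)},\qquad b_j=\frac{t\lambda_j}{1+t\lambda_j}.$$
For integers $k\ge0$, let
$$\Gamma_k=\Big\{\sum_{j\le k}\big(b_j^2/j\big)^{1/3}\Big\}^{3/4},\qquad Q_k=\sum_{j>k}b_j^2,\tag{5}$$
and define
$$\theta_n=\Big(\frac Lm\Big)^{1/2}+\inf_{k\ge0}\Big\{\frac{\Gamma_k}{m^{1/2}}+\Big(\frac{Q_k}{m}\Big)^{1/3}\Big\}.\tag{6}$$

**Theorem 4.2.** *Assume A1–A5 and $n\phi(h_n)/\log n\to\infty$. Let $\mathcal E_n$ be either $\mathcal E_n^F$ or $\mathcal E_n^g$.*

(a) *There are constants $c,C>0$ such that, with probability tending to one,*
$$c\,\theta_n-C\omega(h_n)\le\mathcal E_n\le C\theta_n+C\omega(h_n).$$

(b) *For large $n$ we have $(L/m)^{1/2}\le\theta_n\le C(L/m)^{1/3}$, with $C$ absolute. Moreover, (6) changes by at most an absolute factor if the infimum is replaced by the value at $\kappa=\#\{j:j\le mb_j\}$.*

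(c) *We have $\mathcal E_n=O_{a.co.}\big(\omega(h_n)+\theta_n+(\log n/m)^{1/2}\big)$. In particular,*
$$\mathcal E_n=O_{a.co.}\Big(\omega(h_n)+\Big\{\frac{\log n}{n\phi(h_n)}\Big\}^{1/3}\Big).$$

**Remark 4.1.** The first term of (6) is the familiar cost of examining many different windows. The second comes from small displacements of the centre, at many scales, which move the boundary of a window across the data. The third comes from directions so numerous that the centre can include or exclude the observations near the boundary one by one.

The next result shows that the third effect can dominate.

**Theorem 4.3.** *Assume A2 and A3. Let $m_n/\log n\to\infty$ and $\log m_n=o(\log n)$. There is a covariate satisfying A1 with the following property. If $n\phi(h_n)=m_n$ for large $n$, and $Y$ is independent of $X$ with a continuous symmetric law, then for some $c>0$ and along a subsequence,*
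$$\mathbb P\big(\min(\mathcal E_n^F,\mathcal E_n^g)\ge c(\log n/m_n)^{1/3}\big)\to1.$$

### 4.3. Examples and comments on the assumptions

(i) *Regular spectra.* Suppose that $\lambda_j\le C(i/j)^p\lambda_i$ for all $i\le j$ and some $p>1$. Let $N$ be the first index with $t\lambda_N\le1$. Then $b_j\le C\min\{1,(N/j)^p\}$, and $N\le CL$ by Lemma A.1(a). Hence $\sup_k\Gamma_k^2\le CL$, and
$$\theta_n\asymp\Big\{\frac{\log(1/\phi(h))}{n\phi(h)}\Big\}^{1/2}.$$

This covers fractional Brownian motion in $L^2(0,1)$ of every order $\alpha\in(0,2)$, for which $\lambda_j\asymp j^{-1-\alpha}$ (Bronski, 2003). With $\phi(h)=n^{-A}$, any $A\in(0,1)$ is allowed. The factor $(n/\log n)^{1/(\alpha+1)}$ in the stochastic term of Boente and Vahnovan (2015) is replaced by the exact factor $(\log n)^{1/2}$. The bias is unaffected: if $\omega(h)\asymp h^{\eta_1}$, the overall bound is still logarithmic in $n$.

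(ii) *Barely summable spectra.* Let $\lambda_j=j^{-1}\log^{-q}(j+1)$ with $1<q<3/2$, and let $\phi(h)=n^{-A}$ with $0<A<1$. Lemma A.1(a) gives $t\asymp\log n\,(\log\log n)^q$. Then $\log\kappa\asymp\log n$ and $\Gamma_\kappa^{4/3}\asymp t^{2/3}(\log n)^{1-2q/3}$. The second term of (6) dominates, and
$$\theta_n\asymp m^{-1/2}(\log n)^{5/4-q/2}(\log\log n)^{q/2}.$$

(iii) *Large windows.* Under A1, Lemma A.1(a) gives $\log t=o(L)$, and we always have $jb_j\le t\sum_i\lambda_i$. In the setting of Theorem 4.2, taking $k=n$ in (6) therefore yields $\theta_n\le n^{o(1)}m^{-1/2}$. So the cube root cannot occur when $m$ grows like a power of $n$, which explains the condition on $m_n$ in Theorem 4.3.

(iv) *The kernel.* We do not treat kernels with $K(1)=0$. For these, Boente and Vahnovan (2015) require $\int_0^h\phi\ge ch\phi(h)$. This fails under A1, since Lemma A.2 gives $\phi(sh)/\phi(h)\to0$ for every $s<1$.

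(v) *The norm.* Theorem 4.1 does not extend to arbitrary Banach spaces.

**Proposition 4.4.** *There are a centred Gaussian element of $c_0$, with the supremum norm, and bandwidths $h_n\to0$ with $n\phi(h_n)=n^{1-o(1)}$, such that the following holds with probability tending to one along a subsequence. Every subset of the window of $0$, including the empty set, is the window of some point of the Cameron–Martin unit ball.*

## Appendix A

We use two published inequalities. Here and below, the $\varepsilon_i$ are independent random signs, independent of the data.

**Concentration** (Klein and Rio, 2005, Theorems 1.1 and 1.2). Let $Z=\sup_f\sum_{i\le n}f(\chi_i)$, where the $\chi_i$ are i.i.d. and $f$ ranges over a countable class of centred functions with $|f|\le1$ and variance at most $\sigma^2$. Then
$$\mathbb P(|Z-\mathbb EZ|\ge y)\le2\exp\Big(-\frac{y^2}{2n\sigma^2+4\mathbb EZ+3y}\Big).\tag{A.1}$$

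**Minoration** (Talagrand, 2014, Chapter 5). If $z^1,\dots,z^N\in[-1,1]^n$ have mutual Euclidean distances at least $a$, then
$$\mathbb E\max_l\sum_i\varepsilon_iz^l_i\ge c\min\big(a\sqrt{\log N},\,a^2\big).\tag{A.2}$$

The suprema of sums considered below may almost surely be restricted to a countable dense set $S_0\subset S$. Indeed, for a nonempty index set $I$, the variable $\min_{x\in S}\max_{i\in I}\|X_i-x\|$ is a convex function of a Gaussian element. Its distribution function is log-concave and positive on $(0,\infty)$, so it has no atom at $h$. Since $S$ is convex, almost surely every $x\in S$ is a limit of points of $S$ that have the same window and no observation on the boundary.

Write $\phi=\phi(h)$ and
$$a_j=t\lambda_j,\qquad \gamma_j=a_j(1+a_j)^{-1/2},\qquad V=\sum_jb_j^2.$$
Then $a_j=\gamma_j^2+b_j$ and $b_j\le\gamma_j$, while $\gamma_j\le2b_j$ whenever $\gamma_j\le1$. Also $th^2=\sum_jb_j\ge V$, and $V\to\infty$ as $h\to0$ by A1. With $\beta_i=b_{2^i}$, the monotonicity of $(b_j)$ gives
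$$jb_j\le\Gamma_k^2\quad(j\le k),\qquad \Gamma_k^{4/3}\asymp\sum_{2^i\le k}(2^i\beta_i)^{2/3}.\tag{A.3}$$

For $v\in\ell^2$, define
$$Z^v_j=(1+a_j)^{1/2}(\xi_j-v_j),\qquad T_v=\frac t2\big(h^2-\|X-x_v\|^2\big)=\frac12\sum_jb_j\{1-(Z_j^v)^2\}.$$
Thus $\|X-x_v\|\le h$ if and only if $T_v\ge0$. Let $\gamma w=(\gamma_jw_j)_j$ and $\rho(w)=|\gamma w|$. Then
$$T_{v+w}-T_v=\langle\gamma w,Z^v\rangle-\frac12\sum_ja_jw_j^2,\qquad \sum_ja_jw_j^2\le\rho(w)^2+\rho(w)|w|.\tag{A.4}$$
The copies of $T_v$ and $Z^v$ built from $X_i$ are denoted by $T_{v,i}$ and $Z^{v,i}$.

In Lemmas A.1–A.4, all constants are absolute, and $V$ is assumed to exceed a sufficiently large absolute constant.

**Lemma A.1.** (a) *We have $L\asymp\sum_j\log(1+\gamma_j^2)\ge cV$.*

(b) *For $|v|\le3$, $u\in\ell^2$ and Borel $f\ge0$,*
$$\mathbb E\big[e^{\langle u,Z^v\rangle}f(T_v)\big]\le C\phi\,e^{|u|^2}\int_{\mathbb R}f(s)e^{-s}\,ds.$$

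(c) *For $|v|\le1$ and $0<\eta\le1$, we have $\mathbb P(0\le T_v<\eta)\ge c\phi\eta$. Given this event, and for any $|u|=1$, the law of $\langle u,Z^v\rangle$ is within Kolmogorov distance $0.01$ of a normal law with variance one and mean in $[-1,1]$.*

**Proof.** Let $G$ be a sequence of independent standard normal variables. For $\delta\in\ell^2$, the variable $\frac12\sum_jb_j\{1-(G_j+\delta_j)^2\}$ has characteristic function
$$\prod_j\frac{e^{isb_j/2}}{(1+isb_j)^{1/2}}\exp\Big(-\frac{isb_j\delta_j^2}{2(1+isb_j)}\Big).$$
Its modulus is at most $\prod_j(1+s^2b_j^2)^{-1/4}\le(1+s^2)^{-V/4}$. At $s=y/\sqrt V$, this is at most $(1+y^2/4)^{-1}$, and the characteristic function tends to $e^{-y^2/4}$ when $V\to\infty$ with $|\delta|$ bounded. By Fourier inversion, the density $p_\delta$ satisfies
$$\sup_{\delta,s}p_\delta(s)\le CV^{-1/2},\qquad \sqrt{\pi V}\,p_\delta(s)\to1\quad(V\to\infty),\tag{A.5}$$
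where the limit is uniform for bounded $|\delta|$ and $|s|$.

Put $M=\exp\{\frac12\sum_j(b_j-\log(1+a_j))\}$ and $\delta_j=-v_j(1+a_j)^{-1/2}$. Completing squares gives $\mathbb Ee^{T_v}=Me^{-\sum b_jv_j^2/2}$. It also shows that $Z^v$ is distributed as $G+\delta$ under the probability with density proportional to $e^{T_v}$. A further tilt by $e^{\langle u,Z^v\rangle}$ gives
$$\mathbb E\big[e^{\langle u,Z^v\rangle}f(T_v)\big]=Me^{-\sum b_jv_j^2/2}\,e^{\langle u,\delta\rangle+|u|^2/2}\int f(s)e^{-s}p_{\delta+u}(s)\,ds.\tag{A.6}$$

Taking $u=v=0$ and $f=\mathbb I_{[0,\infty)}$ yields $\phi\asymp MV^{-1/2}$. Since $\log(1+a_j)-b_j\asymp\log(1+\gamma_j^2)\ge cb_j^2$, part (a) follows. Part (b) and the first claim in (c) now follow from (A.5) and (A.6).

The same two formulas show that, for each real $y$, the conditional expectation of $\exp(y\langle u,Z^v-\delta\rangle)$ in (c) tends to $e^{y^2/2}$ as $V\to\infty$, uniformly in all other parameters. The continuity theorem for moment generating functions completes the proof. □

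**Lemma A.2.** *Let $d(v,v')=\min\{1,\rho(v-v')\}$. For $|v|,|v'|\le3$ and $\tau\ge0$,*
$$\mathbb P(T_v\ge\tau)\le C\phi e^{-\tau},\qquad \mathbb P(T_v\ge\tau>T_{v'})\le C\phi e^{-\tau}d(v,v').$$
*For $|v|,|v'|\le1$, we also have $\mathbb P(T_v\ge0>T_{v'})\ge c\phi\,d(v,v')$.*

**Proof.** The first bound follows from Lemma A.1(b). Put $\rho=\rho(v'-v)$ and $u=\gamma(v'-v)/\rho$. For the second bound we may assume $0<\rho\le1$. By (A.4), the indicator of the event is at most
$$\exp\{|\langle u,Z^v\rangle|+4-(T_v-\tau)/\rho\}\,\mathbb I\{T_v\ge\tau\},$$
and Lemma A.1(b) applies again. Finally, $0\le T_v<d(v,v')$ and $\langle u,Z^v\rangle\le-1$ together imply $T_{v'}<0$. So the last bound follows from Lemma A.1(c). □

The next two lemmas concern
$$W_\tau(v)=\sum_{i\le n}\varepsilon_i\mathbb I\{T_{v,i}\ge\tau\},\qquad R(\tau)=\mathbb E\sup_{|v|\le1}|W_\tau(v)|.$$

**Lemma A.3.** *If $m\ge L$, then $R(\tau)\le C(L+e^{-\tau/2}m\theta_n)$ for all $\tau\ge0$.*

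**Proof.** *Step 1: choice of scales.* Put $m_\tau=\max(me^{-\tau},L)$ and
$$\Psi=(m_\tau L)^{1/2}+\inf_k\big\{m_\tau^{1/2}\Gamma_k+(m_\tau^2Q_k)^{1/3}\big\}.$$
Since $Q_0=V\le CL$, we have $L\le\Psi\le Cm_\tau$ and $\Psi\le C(L+e^{-\tau/2}m\theta_n)$.

Let $2^{l_0}$ be the least power of two exceeding $\sum_j\log_2(1+\gamma_j^2)$. Then $2^{l_0}\asymp L$, and $\gamma_j\le1$ for $j\ge2^{l_0}$. Let $k=2^{l_1}$ be the least power of two that is at least $\max(2^{l_0},2\Psi)$, and put $\eta=k/m_\tau\le C$. It suffices to prove $R(\tau)\le Ck$. We first check that
$$L\le k\eta,\qquad \Gamma_k^2\le Ck\eta,\qquad Q_k\le2k\eta^2.\tag{A.7}$$
The first bound is immediate. For the others, there is a $k'$ with $\Gamma_{k'}^2\le k\eta$ and $Q_{k'}\le k\eta^2$. If $k'\le k$, Hölder's inequality gives $\Gamma_k^{4/3}\le\Gamma_{k'}^{4/3}+(4kQ_{k'})^{1/3}$. If $k'>k$, then (A.3) gives $Q_k\le Q_{k'}+\Gamma_{k'}^4/k$. In both cases (A.7) follows.

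*Step 2: nets.* Split a vector $v$ with $|v|\le1$ into a head $j<2^{l_0}$, blocks $2^i\le j<2^{i+1}$ for $l_0\le i<l_1$, and a tail $j\ge k$. Round the norm of block $i$ upwards to a number $r_i\in\{1,\frac12,\dots,2^{l_0-i}\}$. Then $\sum r_i^2\le6$. For $l_0\le l\le l_1$, define $\pi_l(v)$ as follows:

- Replace the head by a nearest point of a fixed $4^{l_0-l}$-net, for $\rho$, of its Euclidean unit ball.
- Replace each block $i<l$ by a nearest point of a fixed Euclidean $4^{i-l}r_i$-net of the ball of radius $r_i$.
- Set all other coordinates to zero.

Then $|\pi_l(v)|\le3$. For $\epsilon\le1$, comparing volumes with the ellipsoid $|w|^2+\rho(w)^2/\epsilon^2\le1$ gives an $\epsilon$-net for the head with at most $(3/\epsilon)^{2^{l_0}}\prod_j(1+\gamma_j^2)^{1/2}$ points. Hence the logarithm of the number of values of $\pi_l$ is at most
$$CL+C\sum_{i=l_0}^{l}2^i(l-i+1)\le C2^l.$$

The error $\Delta_l=\rho(v-\pi_l(v))$ satisfies
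$$\Delta_l\le4^{l_0-l}+2\sum_{i=l_0}^{l_1-1}\beta_ir_i4^{-(l-i)_+}+2\beta_{l_1}.$$
We take square roots term by term and sum the geometric series in $l$. Hölder's inequality with exponents $4/3$ and $4$, together with (A.3) and (A.7), then gives
$$\sum_{l=l_0}^{l_1}(2^l\Delta_l)^{1/2}\le C\Big\{L^{1/2}+\sum_i(2^i\beta_ir_i)^{1/2}+(kb_k)^{1/2}\Big\}\le C(k\eta)^{1/2}.\tag{A.8}$$
In particular, $\Delta_{l_1}\le C\eta$ and $b_k\le C\eta$.

*Step 3: chaining.* Let $y\ge1$. By Lemma A.2, Bernstein's inequality and a union bound, the following holds with probability at least $1-Ce^{-y}$. For all $l$, all values $\pi$ of $\pi_l$ and all values $\pi'$ of $\pi_{l+1}$,
$$|W_\tau(\pi)-W_\tau(\pi')|\le Cy\big\{(m_\tau2^l\rho(\pi-\pi'))^{1/2}+2^l\big\},$$
and $|W_\tau|\le Cy(m_\tau L)^{1/2}$ on the range of $\pi_{l_0}$. Summing with (A.8) and integrating in $y$, we get $\mathbb E\sup_v|W_\tau(\pi_{l_1}(v))|\le Ck$.

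*Step 4: the remainder.* Let $N^*$ be the maximum, over $|v|\le1$, of the number of $i$ for which $\mathbb I\{T_{v,i}\ge\tau\}\ne\mathbb I\{T_{\pi_{l_1}(v),i}\ge\tau\}$. It remains to show that $\mathbb EN^*\le Ck$.

Let $A$ be the diagonal operator with entries $C$ for $j<k$ and $Cb_j/\eta$ for $j\ge k$. By (A.7) and (A.8), $\|A\|\le C$ and $\operatorname{tr}A^2\le Ck$. Fix a value $\pi$ of $\pi_{l_1}$. If $\pi_{l_1}(v)=\pi$, then $\gamma(v-\pi)=\eta Az$ for some $|z|\le1$. By (A.4), a disagreement at $i$ implies
$$s_i:=|T_{\pi,i}-\tau|/\eta\le|\langle z,AZ^{\pi,i}\rangle|+C.$$

Fix a set $I$ of $N$ indices, and a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^I$ with at most $5^N$ points. If some such $v$ disagrees with $\pi$ on all of $I$, then
$$\sum_{i\in I}s_i^2\le8\max_{\alpha\in\mathcal N}\Big|\sum_{i\in I}\alpha_iAZ^{\pi,i}\Big|^2+CN.$$
For any $\nu\in(0,1)$, this event has probability at most
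$$e^{CN}\sum_{\alpha\in\mathcal N}\mathbb E\exp\Big(8\nu\Big|\sum_{i\in I}\alpha_iAZ^{\pi,i}\Big|^2-\nu\sum_{i\in I}s_i^2\Big).$$

Now use $e^{8\nu|w|^2}=\mathbb E_Ge^{4\sqrt\nu\langle G,w\rangle}$, and apply Lemma A.1(b) to each observation with $u=4\sqrt\nu\,\alpha_iAG$. If $\nu$ is a small absolute constant, each expectation above is at most
$$\mathbb E_Ge^{16\nu|AG|^2}\Big(C\phi\int e^{-\nu(s-\tau)^2/\eta^2-s}\,ds\Big)^N\le e^{Ck}(C\phi e^{-\tau}\eta)^N.$$
There are at most $(en/N)^N$ sets $I$ and $e^{Ck}$ points $\pi$. Therefore
$$\mathbb P(N^*\ge N)\le e^{Ck}(Ck/N)^N,$$
and $\mathbb EN^*\le Ck$ follows. □

**Lemma A.4.** *If $m\ge L$ and $\kappa=\#\{j:j\le mb_j\}$, then*
$$R(0)\ge c\big\{(mL)^{1/2}+m^{1/2}\Gamma_\kappa+(m^2Q_\kappa)^{1/3}\big\}\ge cm\theta_n.$$

**Proof.** Write $W=W_0$ and $R=R(0)$. Taking $v=0$ shows that $R\ge c\sqrt m$.

*Step 1: one scale.* Let $0<p\le1$ and $D_0\le D\le mp$, where $D_0$ is a large absolute constant. Suppose that a finite subset $\mathcal W$ of the unit ball has at least $2^{D/2}$ points, with mutual $d$-distances at least $p/2$.

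Select $\lceil e^{c_1D}\rceil$ of these points, with $c_1$ small. By Lemma A.2 and Chernoff's bound, with probability at least $1/2$ any two of their windows differ in at least $cmp$ indices. Applying (A.2) conditionally on the covariates gives
$$\mathbb E\max_{\mathcal W}W\ge c(mpD)^{1/2}.\tag{A.9}$$
If, in addition, $\mathcal W$ lies within $d$-distance $p$ of a point $v$ of the unit ball, then (A.1) and Lemma A.2 give
$$\mathbb P\Big(\max_{\mathcal W\cup\{v\}}W-W(v)<c(mpD)^{1/2}\Big)\le2e^{-c_2D}.\tag{A.10}$$

*Step 2: many scales.* For $2^i\le\kappa$, take $r_i\ge0$ with $\sum r_i^2\le1$, and put $p_i=\beta_ir_i$. Call $i$ *good* if $D_0\le2^i\le mp_i$.

For good $i$, choose $2^{2^{i-1}}$ points $u$, at mutual distances at least $p_i/2$, in the Euclidean ball of radius $p_i$ on the coordinates $2^{i-1}<j\le2^i$. Let $\mathcal W_i$ consist of $0$ and the corresponding vectors $(u_j/\gamma_j)_j$. These have norm at most $r_i$.

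Fix an integer $J$ with $2^{1-J}\le c_2/2$, and visit the good indices of one residue class modulo $J$ in increasing order. Start at $v=0$. At index $i$, move to a maximiser of $W$ on $v+\mathcal W_i$. The path stays in the unit ball, and $W$ never decreases along it.

Before index $i$, the current point belongs to a deterministic set of at most $\exp(2^{i+1-J})$ points. By (A.10) and a union bound over that set, the gain at index $i$ is at least $c(mp_i2^i)^{1/2}$ with probability at least $1/2$. Since $\mathbb EW(0)=0$, the best residue class gives
$$R\ge c\sum_{i\text{ good}}(m2^i\beta_ir_i)^{1/2}.\tag{A.11}$$

If $\kappa\ge2D_0$, take $r_i=1$ at the largest index. That index is good, and we obtain $\kappa\le CR$. The same bound is trivial when $\kappa<2D_0$. The terms omitted from (A.11) total at most $C\sqrt m+2\kappa\le CR$, so the sum may be extended to all $i$ with $2^i\le\kappa$. Choosing $r_i$ proportional to $(2^i\beta_i)^{1/3}$ and using (A.3), we conclude that $R\ge c\sqrt m\,\Gamma_\kappa$.

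*Step 3: selecting observations one by one.* Write $Q=Q_\kappa$ and $k=(m^2Q)^{1/3}\le Cm$. We show that $R\ge ck$. Choose a small constant $\epsilon$ and then a large constant $C_1$, and put $\eta=\epsilon k/m\le1/2$. By Step 2 we may assume $k\ge C_1(\kappa+1)$. For $j>\kappa$ we then have
$$b_j\le\frac{k}{C_1m}\le\eta,\qquad \gamma_j\le a_j\le2b_j.$$

By Lemma A.1(c), with probability at least $1/2$ there are at least $N=\lceil cm\eta\rceil$ indices with $0\le T_{0,i}<\eta$. Condition on the set of all such indices. If there are fewer than $N$, put $v=0$. Otherwise let $I$ consist of the first $N$, and set
$$\zeta_i=(\gamma_jZ_j^{0,i})_{j>\kappa},\qquad v=\frac{4\eta}{c_3Q}\sum_{i\in I}\varepsilon_i\zeta_i,\qquad c_3=\tfrac12\,10^{-4}.$$

The vectors $Z^{0,i}$, $i\in I$, are conditionally independent. By Lemma A.1(b) and (c), they satisfy $\mathbb E\langle u,Z^{0,i}\rangle^2\le C|u|^2$ and $\mathbb P(|Z^{0,i}_j|\le0.01)\le0.03$. Markov's inequality, applied to $\sum_{j>\kappa}\gamma_j^2\mathbb I\{|Z_j^{0,i}|\le0.01\}$, gives $\mathbb P(|\zeta_i|^2<c_3Q)\le0.06$. Moreover,
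$$\mathbb E\Big(\sum_{l\in I\setminus\{i\}}\varepsilon_l\langle\zeta_l,\zeta_i\rangle\Big)^2\le CNb_{\kappa+1}^2Q\le\frac{CQ^2}{C_1^2},\qquad \mathbb E|v|^2\le\frac{C\eta^2N}{Q}\le C\epsilon^3.$$

Thus, for each $i\in I$, with probability at least $3/4$ we have both $|v|\le1$ and $\varepsilon_i\langle v,\zeta_i\rangle\ge2\eta$. In that case $\frac12\sum a_jv_j^2\le\eta$, and (A.4) shows that $T_{v,i}\ge0$ exactly when $\varepsilon_i=1$.

Replace $v$ by $0$ whenever $|v|>1$. Each $i\in I$ then contributes at least $\frac12-\frac14$ to the conditional mean of $W(v)$. The other indices contribute zero, because their signs were not used. Hence $R\ge N/8\ge ck$.

*Step 4: the first term.* Let $H=\sum_j\log_+\gamma_j\le Cm$. By volume comparison, the unit ball contains at least $e^H$ points at mutual $\rho$-distances at least one. Apply (A.9) with $p=1$ and $D=\min(H,m)$, or use $R\ge c\sqrt m$ if $D<D_0$. Either way, $R\ge c(mH)^{1/2}$.

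By Lemma A.1(a) and (A.3),
$$L\le C(H+V),\qquad V\le\sum_j\min(1,\Gamma_\kappa^4/j^2)+Q_\kappa\le2\Gamma_\kappa^2+Q_\kappa.$$
Since $(mQ_\kappa)^{1/2}\le C(m^2Q_\kappa)^{1/3}$, Steps 2 and 3 give $(mL)^{1/2}\le CR$. □

From here on A1–A5 are assumed, and constants may depend on the estimator and on the model. We may write $Y_i=F^{-1}(U_i|X_i)$, where the $U_i$ are independent, uniform on $(0,1)$, and independent of the covariates. With $\widehat G_x(p)=\sum_iw_i(x)\mathbb I\{U_i\le p\}$, we have
$$\widehat G_x\big(F(y|x)-\omega(h)\big)\le\widehat F(y|x)\le\widehat G_x\big(F(y|x)+\omega(h)\big).\tag{A.12}$$
Put $\mu(x)=\mathbb EK_1(x)$, so that $\mu(x)\asymp\phi$ on $S$ by (2). Define
$$D_n=\sup_{x\in S}\Big|\sum_i\{K_i(x)-\mu(x)\}\Big|,\qquad D_n'=\sup_{x\in S,\,p\in[0,1]}\Big|\sum_iK_i(x)(\mathbb I\{U_i\le p\}-p)\Big|.$$

**Lemma A.5.** *There is a constant $C_K$ such that, for small $h$ and $m\ge C_KL$, we have $\mathbb ED_n\asymp m\theta_n$ and $\mathbb ED_n'\le Cm\theta_n$. For small $h$ and $m<C_KL$, we have $\mathbb ED_n\ge cm$.*

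**Proof.** Let $R_K=\mathbb E\sup_x|\sum_i\varepsilon_iK_i(x)|$ and $\tau_s=(1-s^2)th^2/2\ge(1-s)V/2$. We have
$$K_i(x_v)=K(1)\mathbb I\{T_{v,i}\ge0\}-\int_0^1K'(s)\mathbb I\{T_{v,i}\ge\tau_s\}\,ds.$$
Lemma A.3 therefore gives $|R_K-K(1)R(0)|\le C(L+m\theta_n/V)$. As $L\le(L/m)^{1/2}m\theta_n$, Lemmas A.3 and A.4 imply $R_K\asymp m\theta_n$ once $m/L$ and $V$ are large.

Symmetrization gives $\mathbb ED_n\le2R_K$ and $R_K\le2\mathbb ED_n+C\sqrt m$. Here $\sqrt m\le m\theta_n/\sqrt L$ is negligible. For $D_n'$, we symmetrize, order the observations by $U_i$ and apply Lévy's maximal inequality. This gives $\mathbb ED'_n\le6R_K$.

Finally, for fixed $h$, averaging over subsamples shows that $\mathbb ED_n/n$ is nonincreasing in $n$. Comparison with the sample size $\lceil C_KL/\phi\rceil$ proves the last claim. □

We also need to control the scale. By A4 and the compactness of $S$, the family $\{F(\cdot|x):x\in S\}$ is compact in the supremum norm. It is therefore tight and uniformly equicontinuous, and $g$ is bounded on $S$.

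For $q\in[0,1]$, let $G_q$ be the distribution function with density $2q$ on $(0,\frac12)$ and $2(1-q)$ on $(\frac12,1)$. Each $G_q$ is $2$-Lipschitz, so the family of all $G_q\circ F(\cdot|x)$ is also tight and uniformly equicontinuous. Any law close enough to this family gives mass above $1/2$ to a fixed bounded interval, and mass below $1/2$ to every sufficiently short interval. Hence there are $\epsilon_0,s_0,s_1>0$ such that, for all $x\in S$ and $q\in[0,1]$,
$$\|\widehat F(\cdot|x)-G_q\circ F(\cdot|x)\|_\infty\le\epsilon_0\quad\Longrightarrow\quad s_0\le\widehat s(x)\le s_1.\tag{A.13}$$

**Lemma A.6.** *Let $\bar\theta_n=\min(\theta_n,1)$. If $m\to\infty$, then $\min(\mathcal E_n^F,\mathcal E_n^g)\ge c\bar\theta_n-C\omega(h)$ with probability tending to one.*

**Proof.** Since $m\to\infty$ and $L\to\infty$, we have $m^{-1/2}=o(\bar\theta_n)$. Let $I_+=\{i:U_i>1/2\}$, let $I_-$ be its complement, and put $N_\pm(x)=\sum_{i\in I_\pm}K_i(x)$. Note that $\#I_\pm=n/2+O_P(\sqrt n)$.

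Condition on $I_+$, and apply Lemma A.5, the monotonicity of $\mathbb ED_n/n$ and (A.1). We find a point $x^*\in S_0$, depending only on $I_+$ and $(X_i)_{i\in I_+}$, such that with probability tending to one
$$|N_+(x^*)-n\mu(x^*)/2|\ge cm\bar\theta_n.$$
The remaining covariates were not used, so $N_-(x^*)=n\mu(x^*)/2+O_P(\sqrt m)$. Consequently $q=N_-(x^*)/\{N_+(x^*)+N_-(x^*)\}$ satisfies $|1-2q|\ge c\bar\theta_n$ with probability tending to one.

Given $I_+$ and all the covariates, the $U_i$ are independent and uniform on their respective half-intervals. Also $\sum_iw_i(x^*)^2=O_P(1/m)$. Symmetrization and Lévy's inequality give $\|\widehat G_{x^*}-G_q\|_\infty=O_P(m^{-1/2})$. By (A.12),
$$\|\widehat F(\cdot|x^*)-G_q\circ F(\cdot|x^*)\|_\infty\le2\omega(h)+O_P(m^{-1/2}).\tag{A.14}$$
Evaluating at $y=g(x^*)$ proves the claim for $\mathcal E_n^F$.

By (A.13), $\widehat s(x^*)\in[s_0,s_1]$ with probability tending to one. For $\sigma$ in this interval, symmetry shows that the integral of $\psi((y-g(x^*))/\sigma)$ against $G_q\circ F(\cdot|x^*)$ equals
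$$(1-2q)\int\psi\big(|y-g(x^*)|/\sigma\big)\,dF(y|x^*).$$
The last integral is bounded below, by equicontinuity. Integration by parts and (A.14) now give
$$|\widehat\Lambda(x^*,g(x^*),\widehat s(x^*))|\ge c\bar\theta_n-C\omega(h)$$
with probability tending to one. The left side is at most $\|\psi'\|_\infty|\widehat g(x^*)-g(x^*)|/s_0$, which proves the claim for $\mathcal E_n^g$. □

**Proof of Theorem 4.2.** Since $L\le\log n$ for large $n$, we have $m/L\to\infty$. The upper bound in (b) follows by taking $k=0$ in (6) and using $V\le CL$. The statement about $\kappa$ follows by comparing Lemmas A.3 and A.4. In particular $\theta_n\to0$, and Lemma A.6 gives the lower bound in (a).

By Lemma A.5 and (A.1), for $1\le y\le m$,
$$\mathbb P\big(D_n+D_n'>C(m\theta_n+\sqrt{my})\big)\le4e^{-y}.$$
Take $y=L$ for (a) and $y=2\log n$ for (c). Outside this event, $\sum_iK_i(x)\ge cm$ on $S$ for large $n$. So (A.12) yields
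$$\mathcal E_n^F\le\omega(h)+C\big(\theta_n+\sqrt{y/m}\big).$$

It remains to show that $\mathcal E_n^g\le C\mathcal E_n^F$ when $\mathcal E_n^F$ is small. By (A.13) with $q=1/2$, we have $\widehat s(x)\in[s_0,s_1]$ on $S$. Integration by parts gives $|\widehat\Lambda-\Lambda|\le2\|\psi\|_\infty\mathcal E_n^F$. Furthermore, $\Lambda(x,g(x),\sigma)=0$. By tightness and A3, $\partial_a\Lambda(x,a,\sigma)\le-c$ for $x\in S$, $|a-g(x)|\le1$ and $\sigma\in[s_0,s_1]$. Thus the decreasing function $\widehat\Lambda(x,\cdot,\widehat s(x))$ has its root within $C\mathcal E_n^F$ of $g(x)$. □

**Proof of Theorem 4.1.** Theorem 4.2(c) shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails, so that $m\le C\log n$ along a subsequence. If $m$ is bounded along a further subsequence, then the window of $0$ is empty with probability $(1-\phi)^n\ge c$, and (c) fails. Otherwise $m\to\infty$ and $L=\log n-\log m\sim\log n$. Then $\bar\theta_n\ge c$, and Lemma A.6 shows that (c) fails. □

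**Proof of Theorem 4.3.** We build the spectrum in blocks. Block $k$ consists of $d_k=\lceil m_{n_k}\rceil$ eigenvalues equal to $\epsilon_k/d_k$, where $\epsilon_1=1$ and $\epsilon_{k+1}=\epsilon_k/(2d_k)$. Given the earlier blocks, of total size $D$, choose $n_k>n_{k-1}$ so large that
$$D\log(1+d_k/\epsilon_k)\le(\log n_k)/k.$$
This is possible because $\log m_n=o(\log n)$. The resulting spectrum satisfies A1, and $h_n\to0$.

Take $n=n_k$ with $k$ large. Lemma A.1(a) gives $\sum_j\log(1+\gamma_j^2)\asymp L\sim\log n$. We must have $t<d_k/\epsilon_k$, since otherwise block $k$ alone would contribute at least $d_k\log(3/2)$ to this sum. As $\gamma_j^2\le a_j$, the earlier blocks contribute $o(\log n)$, and the later ones contribute at most $t\sum_{l>k}\epsilon_l\le1$.

Hence the common value $b$ of the $b_j$ in block $k$ satisfies $d_kb^2\asymp\log n$. It follows that $\kappa\le\max(D,mb)=o(d_k)$, and so $Q_\kappa\ge c\log n$. Since $\omega=0$, Theorem 4.2(a) and (b) finish the proof. □

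**Proof of Proposition 4.4.** Let $X$ consist of independent blocks $(4^{-k}\xi_{k,j}/q_k)_{j\le d_k}$, where $q_k$ is the median of $\max_{j\le d_k}|\xi_{k,j}|$. Given the earlier blocks, let $p_k>0$ be the probability that they all have norm at most $4^{-k}$. Choose $n_k>n_{k-1}$ with $p_k/4\ge n_k^{-1/k}$.

As $d_k\to\infty$, we have $q_k\to\infty$ and $\max_j|\xi_{k,j}|-q_k\to0$ in probability. We can therefore choose $d_k$ so large that the following two properties hold.

- Block $k$ has norm above $2\cdot4^{-k}$ with probability at most $4^{-k}$.
- With probability at least $1-1/k$, independent copies $\xi^1,\dots,\xi^{n_k}$ of $(\xi_{k,j})_j$ attain their maximal moduli at distinct coordinates $j_i$, with $|\xi^i_{j_i}|>q_k-n_k^{-1/2}$ and $|\xi^l_{j_i}|\le q_k-1$ for $l\ne i$.

The first property gives $X\in c_0$ almost surely and $\phi(4^{-k})\ge p_k/4$. Put $h_n=4^{-k}$ for $n_k\le n<n_{k+1}$. Then $n\phi(h_n)=n^{1-o(1)}$.

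Let $n=n_k$, assume the event in the second property, and let $I$ be a subset of the window of $0$. In block $k$, set $v_{j_i}=-n^{-1/2}\operatorname{sign}(\xi^i_{j_i})$ for $i\in I$, and set all other coordinates to zero. Then $|v|\le1$, so $4^{-k}v/q_k$ lies in the Cameron–Martin unit ball. Moving the centre from $0$ to this point removes exactly the indices in $I$ from the window and adds none. □
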